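# At which sample sizes does distributional robustness improve sample average approximation?

Claude

*Autonomous unpublished manuscript*

We study a one-dimensional quadratic production problem with bounded positive prices, and ask at which sample sizes a small amount of distributional robustness lowers expected out-of-sample cost to first order. For four robustifications we determine all the sets of sample sizes that can occur, and the four answers differ. Let $N_1<N_2<\cdots$ be the sample sizes at which the verdict changes. Total variation allows exactly the sets with $\sum_j1/N_j<\infty$ and $N_j\ge 2j+2$ for all $j$. The Wasserstein metric requires only the first condition. Smooth phi-divergence allows exactly the finite and cofinite sets, and CVaR of the worst sample point exactly the cofinite sets. For CVaR at a fixed level we show that the verdict can depend on the sample size modulo three.

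*Key words:* distributional robustness, sample average approximation, sample size, order statistics, sign changes

## 1. Introduction

This paper concerns the stochastic program
$$\text{SP:}\quad \min_{x\in\mathbb R}\ \mathbb E_{\mathbb P}[c(x,\xi)],\qquad c(x,\xi)=\tfrac12x^2-g(\xi)x,$$
in which a quantity $x$ is produced before its price $g(\xi)$ is known. The decision maker sees only an independent sample $S=\{\xi_1,\dots,\xi_N\}$ from $\mathbb P$. Sample average approximation (SAA) replaces $\mathbb P$ by the empirical distribution $\mathbb P_0$. The distributionally robust alternative is
$$\text{DRO:}\quad \min_{x\in\mathbb R}\ \sup_{\mathbb Q\in\mathcal P_\delta}\mathbb E_{\mathbb Q}[c(x,\xi)],$$
where $\mathcal P_\delta$ is a neighbourhood of $\mathbb P_0$ of size $\delta$.

Most comparisons of the two methods are asymptotic in $N$. Gotoh et al. (2021a, 2021b) expand the out-of-sample gain for smooth $\phi$-divergence. Its leading term is a constant times $\delta/N$, so a nonzero constant settles the comparison for large samples. Lam (2021) shows that a wide class of methods cannot beat SAA at leading order, and Lam and Wang (2026) identify the side information that makes such gains possible.

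The work closest to ours is that of Anderson and Philpott (2022), who fix $N$ and study the derivative of the gain at $\delta=0$. Their general results give the same verdict at every sample size. For example, total variation never helps in SP when prices are symmetric, and it always helps under a skewness condition. One of their examples is different: with uniform prices, their CVaR robustification helps precisely when $N\ge3$.

This suggests a question that does not seem to have been asked. *If the distribution is fixed and the sample grows, which sets of sample sizes can be the set on which robustification helps?* The answer determines what a verdict at some sample sizes implies about the others.

Related questions arise elsewhere. Chen et al. (2021) design regression problems whose risk rises and falls in a prescribed way with the number of features. Hill and Spruill (1994) use Müntz's theorem to show that expected maxima determine a distribution when the reciprocals of the sample sizes have a divergent sum. Papadatos (2017) characterizes sequences of expected maxima and ranges, and Tokarev and Borovkov (2009) give two distributions whose expected maxima change order infinitely often. Our reciprocal-sum condition comes from the same classical source as that of Hill and Spruill, but Müntz-type reasoning alone settles only the Wasserstein case.

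Our contributions are the following.

1. For total variation we characterize the possible sets. The verdict can change infinitely often, even for almost uniform prices, but the $j$th change cannot come before $N=2j+2$.
2. For smooth $\phi$-divergence we find the large-sample verdict for every bounded distribution, including those whose $1/N$ term vanishes. We show that no other restriction applies.
3. We characterize the possible sets for CVaR of the worst sample point and for the Wasserstein metric, and we give a periodic example for CVaR at a fixed level.

Section 2 gives the definitions. Sections 3, 4 and 5 treat $\phi$-divergence, CVaR and the Wasserstein metric, and section 6 discusses the results. Proofs are collected in two appendices.

## 2. Improvement sets

The following assumption holds throughout.

ASSUMPTION 1. *The price $g(\xi)$ has a density and takes values in a compact subset of $(0,\infty)$.*

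Let $\bar g$ and $\sigma^2$ be the mean and variance of the price. Put $W=g(\xi)-\bar g$, with sample values $W_i$, sample mean $\bar W$ and order statistics $W_{(1)}\le\dots\le W_{(N)}$. The letter $C$ denotes a constant that may change from line to line.

The expected cost of $x$ exceeds the optimum by $\frac12(x-\bar g)^2$. As prices are positive, DRO has solution $x_\delta(S)=\inf_{\mathbb Q\in\mathcal P_\delta}\mathbb E_{\mathbb Q}[g(\xi)]$. Following Anderson and Philpott (2022), the *value* and *marginal value of the robust solution* are
$$\mathrm{VRS}_N(\delta)=\tfrac12\mathbb E[(x_0(S)-\bar g)^2-(x_\delta(S)-\bar g)^2],\qquad \mathrm{MVRS}_N=\lim_{\delta\downarrow0}\frac{\mathrm{VRS}_N(\delta)}{\delta}.$$
In each model below, $(x_0(S)-x_\delta(S))/\delta$ converges boundedly to a statistic $T(S)$. Hence
$$\mathrm{MVRS}_N=\mathbb E[\bar W\,T(S)].\tag{1}$$

**Definition** The *improvement set* of an instance of SP is $\{N\ge2:\mathrm{MVRS}_N>0\}$. A set $A\subseteq\{2,3,\dots\}$ is *attainable* for a robustification if it is the improvement set of some instance.

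For total variation and CVaR, $\mathrm{VRS}_N(\delta)=\delta\,\mathrm{MVRS}_N-\frac12\delta^2\mathbb E[T(S)^2]$ for small $\delta$. The improvement set is then exactly the set of $N$ at which all sufficiently small $\delta>0$ improve SAA. In the other models the two notions can differ only where $\mathrm{MVRS}_N=0$. All our constructions have $\mathrm{MVRS}_N\neq0$ for every $N\ge2$.

**Definition** Given $A$, let $s_N=1$ for $N\in A$ and $s_N=-1$ otherwise. The *switches* of $A$ are the integers $N\ge3$ with $s_N\ne s_{N-1}$. We list them as $N_1<N_2<\cdots$. The list may be finite or empty.

We need two lemmas. When $Y=W$, the first is an identity of Anderson and Philpott (2022).

LEMMA 1. *Let $Y$ be a bounded function of $\xi$ with distribution function $F$, and let $Q(z)=\mathbb E[W\mathbf 1\{Y>z\}]$. Then for $1\le i\le N$,*
$$\mathbb E[\bar W\,Y_{(i)}]=\binom{N-1}{i-1}\int_{-\infty}^\infty Q(z)F(z)^{i-1}(1-F(z))^{N-i}dz.$$

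We take $Y=W$ until section 5. If $f$ is the density of $W$, the ratio $Q/f$ is known as the Stein kernel (see Ernst et al. 2019). The second lemma says that this kernel can be prescribed as a function of the quantile level.

LEMMA 2. *Let $\tau$ be measurable on $(0,1)$, with $\tau(u)/(u(1-u))$ between two positive constants. There is a price distribution satisfying Assumption 1 for which $\sigma^2=\int_0^1\tau$ and, for $1\le i\le N$,*
$$\mathbb E[\bar W\,W_{(i)}]=\binom{N-1}{i-1}\int_0^1\tau(u)u^{i-1}(1-u)^{N-i}du.\tag{2}$$
*If $2\tau(u)/(u(1-u))\in[1-\varepsilon,1+\varepsilon]$ with $\varepsilon\le\frac12$, then its support is an interval on which the density is $1+O(\varepsilon)$.*

## 3. Phi divergence

### 3.1. Total variation

Here $\mathcal P_\delta$ consists of the probability weights $q$ on $S$ with $\sum_i|q_i-1/N|\le\delta$. For $\delta\le2/N$ the worst case moves weight $\delta/2$ from the highest price to the lowest, so $T(S)=\frac12(W_{(N)}-W_{(1)})$. Lemma 1 gives Anderson and Philpott's formula
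$$\mathrm{MVRS}_N=\tfrac12\int Q(z)K_N(F(z))\,dz,\qquad K_N(u)=u^{N-1}-(1-u)^{N-1}.\tag{3}$$

**Example 1 (one switch):** Let $t$ be uniform on $[-1,1]$, let $0<\beta<1/16$, and put $W=\frac t2+\beta(1-t^2)(5t^2-1)$. This has mean zero and increases with $t$. In terms of $t$ we have $F=(1+t)/2$ and $Q=\frac18(1-t^2)+\frac\beta2t(1-t^2)^2$. Then (3) gives
$$\mathrm{MVRS}_N=\frac{8\beta(N-1)(2+13N-N^2)}{(N+1)(N+2)(N+3)(N+4)(N+5)}.$$
Robustification helps for $N\le13$ and hurts for $N\ge14$. □

The polynomials $K_N$ satisfy infinitely many linear relations, starting with $K_2=K_3$ and $K_3+K_5=2K_4$. The marginal values inherit all of them. The next result shows that their combined effect on the signs is a single counting condition.

PROPOSITION 1. *A set $A$ is attainable for total variation if and only if its switches satisfy*
$$\sum_j\frac1{N_j}<\infty\tag{4}$$
*and*
$$N_j\ge2j+2\quad\text{for every }j.\tag{5}$$
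*In that case $A$ is attained by a price supported on an interval, with density uniformly as close to 1 as we wish.*

Thus there are almost uniform prices for which robustification helps exactly when $N$ is a perfect cube. There are none for which it helps exactly when $N$ is even, or exactly when $N$ is prime. The squares $\{9,16,25,\dots\}$ are attainable, but $\{4,9,16,\dots\}$ violates (5).

### 3.2. Smooth phi-divergence

Let $\phi$ be strictly convex and analytic, with $\phi(1)=\phi'(1)=0<\phi''(1)$. Let $\mathcal P_\delta$ consist of the probability weights with $\sum_i\phi(Nq_i)\le N\delta^2$. For small $\delta$ this set lies between two Euclidean balls in the simplex whose radii are asymptotically equal. As in Anderson and Philpott (2022), it follows that
$$T(S)=\sqrt{2/\phi''(1)}\;\sigma(S),\qquad \sigma(S)^2=\frac1N\sum_i(W_i-\bar W)^2.$$
Symmetric prices give $\mathrm{MVRS}_N=0$ for all $N$. Any other bounded distribution has a nonzero odd moment $\mu_r=\mathbb E[W^r]$.

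PROPOSITION 2. *If $\mu_{2k+1}$ is the first nonzero odd moment of $W$, then as $N\to\infty$,*
$$\mathrm{MVRS}_N=\sqrt{\frac2{\phi''(1)}}\binom{1/2}{k}\frac{\mu_{2k+1}}{\sigma^{2k-1}N^k}+O(N^{-k-1}).$$

The binomial coefficient has sign $(-1)^{k-1}$. So a positive third moment helps in large samples, but a positive fifth moment hurts if the third is zero. It also follows that prices must be symmetric if $\mathrm{MVRS}_N=0$ for infinitely many $N$.

Before the large-sample verdict takes over, any pattern can occur.

PROPOSITION 3. *A set is attainable for smooth $\phi$-divergence if and only if it is finite or cofinite.*

In Example 1 we have $\mu_3\ge4\beta/35-\beta^3>0$. For that distribution Kullback-Leibler robustification helps at all large $N$, while total variation hurts.

## 4. CVaR based robustness

We now minimize $(1-\delta)\mathbb E_{\mathbb P_0}[c]+\delta\,\mathrm{CVaR}_{1-\alpha}[c]$, where CVaR averages the worst fraction $\alpha$ of the sample costs. Write $\alpha N=m+\theta$, with $m$ an integer and $0\le\theta<1$. Then
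$$T(S)=\bar W-\frac{W_{(1)}+\dots+W_{(m)}+\theta W_{(m+1)}}{\alpha N}.\tag{6}$$
Most of Anderson and Philpott's CVaR examples take $\alpha=1/N$, which puts the extra weight on the worst sample point.

PROPOSITION 4. *For $\alpha=1/N$ we have $N\,\mathrm{MVRS}_N\to\sigma^2$. A set is attainable if and only if it is cofinite.*

If $\alpha$ is held fixed, the fractional part $\theta$ oscillates with $N$. This oscillation can decide the verdict at arbitrarily large sample sizes, so that even (4) fails.

PROPOSITION 5. *For $\alpha=1/3$, the set $\{N\ge2:N\not\equiv2 \pmod 3\}$ is attainable.*

## 5. Wasserstein metric

Suppose that $\xi$ lies in the interior of a compact convex set $M$, on which $g$ is positive, strictly convex and continuously differentiable. Let $\mathcal P_\delta$ be the set of distributions on $M$ within 1-Wasserstein distance $\delta$ of $\mathbb P_0$. As shown by Anderson and Philpott (2022),
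$$T(S)=\max_i\|\nabla g(\xi_i)\|.$$
Indeed, convexity gives $x_0-x_\delta\le\delta T(S)$, and moving the steepest sample point a distance $N\delta$ downhill attains this bound to first order.

PROPOSITION 6. *A set is attainable for the Wasserstein metric if and only if it satisfies (4). The single function $g(\xi)=e^\xi-\xi$ on $M=[-1,1]$ suffices for all such sets.*

## 6. Conclusions and discussion

The attainable sets are as follows.

| Robustification | Attainable sets |
|---|---|
| CVaR with $\alpha=1/N$ | cofinite |
| Smooth $\phi$-divergence | finite or cofinite |
| Total variation | $\sum_j1/N_j<\infty$ and $N_j\ge2j+2$ |
| Wasserstein | $\sum_j1/N_j<\infty$ |

For smooth $\phi$-divergence and the Wasserstein metric, the verdicts at finitely many sample sizes imply nothing about the verdict at any other. For total variation they sometimes do, and (5) describes all such implications. For total variation, the Wasserstein metric and CVaR at level $1/3$, a large-sample verdict need not exist.

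These results concern signs only, and the gains and losses in our constructions can be very small. Assumption 1 is also needed in our proofs, particularly those of Propositions 2 and 4. We have not characterized the attainable sets for CVaR at a fixed level, or for problems with several decision variables.

## Appendix 1: Proofs of propositions

Lemmas 5–8, which are purely analytic, are proved in Appendix 2.

**Proof of Lemma 1**

By exchangeability and $\mathbb E[W]=0$,
$$\mathbb E[\bar WY_{(i)}]=\mathbb E[W_1Y_{(i)}]=\int\mathbb E[W_1\mathbf 1\{Y_{(i)}>z\}]\,dz.$$
Condition on $Y_2,\dots,Y_N$. If exactly $i-1$ of them are at most $z$, the indicator equals $\mathbf 1\{Y_1>z\}$ and the conditional expectation is $Q(z)$. Otherwise the indicator does not depend on $Y_1$, and the conditional expectation is zero. □

**Proof of Lemma 2**

We first solve $-LL''=\tau$ with $L(0)=L(1)=0$. Consider the closed convex set of continuous concave functions $L$ on $[0,1]$ with these boundary values and $L(\frac12)=1$. Each satisfies $2u(1-u)\le L\le2$, so $\tau/2\le\tau/L\le C$.

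Let $GL$ solve $-(GL)''=\tau/L$ with zero boundary values. The functions $GL$ are concave and uniformly Lipschitz, and $GL(\frac12)$ is bounded away from zero. The map $L\mapsto GL/GL(\frac12)$ is continuous by dominated convergence and has relatively compact image. Schauder's theorem gives a fixed point, and a multiple $L$ of it solves $-LL''=\tau$ almost everywhere.

This $L$ is concave and Lipschitz, hence comparable with $u(1-u)$. So $q=-L'$ is absolutely continuous, with $q'=\tau/L$ between two positive constants. Let $W=q(U)$ with $U$ uniform on $(0,1)$, and add a large constant to obtain the price. Then $\mathbb E[W]=0$, $F(q(u))=u$ and $Q(q(u))=L(u)$. The substitution $z=q(u)$ turns $Q(z)dz$ into $\tau(u)du$. This proves (2), and the case $N=1$ gives $\sigma^2$.

For the last claim put $L_0=u(1-u)/2$. Wherever $L-\sqrt{1+\varepsilon}\,L_0$ is positive, it is convex. It vanishes at 0 and 1, so it is nowhere positive. Similarly $L\ge\sqrt{1-\varepsilon}\,L_0$. Thus $q'=\tau/L=1+O(\varepsilon)$. □

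**Proof of Proposition 1**

*Necessity.* By (3), $\mathrm{MVRS}_N=\int u^{N-1}d\nu(u)$ for a finite signed measure $\nu$ on $[0,1]$. Lemma 5 gives (4).

Suppose that (5) fails, and let $j$ be the least index with $N_j\le2j+1$. Put $N_0=2$. The polynomials $(u(1-u))^i$, $1\le i\le j$, span a space of dimension $j$ and involve only the exponents $1,\dots,2j$. Just $j-1$ of these exponents lie outside $\{N_0-1,\dots,N_j-1\}$. So the space contains a nonzero polynomial
$$p(u)=\sum_{i=0}^jb_iu^{N_i-1}.$$

Its degree is $2l$ for some $1\le l\le j$. By Lemma 7 with $n=2l$, its coefficients change sign at least $l$ times. It therefore has at least $l+1$ terms, so $N_l-1\le2l$, and minimality gives $l=j$. Hence all the $b_i$ are nonzero and alternate in sign. The $s_{N_i}$ also alternate, so we may assume that $b_i$ has sign $s_{N_i}$.

Since $p(u)=p(1-u)$, formula (3) gives $\sum_ib_i\mathrm{MVRS}_{N_i}=0$. But every term is nonnegative, and those with $N_i\in A$ are positive. This is a contradiction.

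*Sufficiency.* Assume (4) and (5). We work in the $L^1$ space with norm $\|p\|=\int_0^1|p(u)|u(1-u)du$. Let $\mathcal C$ be the closed convex cone generated by $\{s_NK_N:N\ge2\}$. We claim that $-s_nK_n\notin\mathcal C$ for each $n\ge2$. The compactness step below is modelled on Clarkson and Erdős (1943).

If the claim fails, there are polynomials $p_r(u)=\sum_{N\ge2}b_{N,r}u^{N-1}$ with
$$s_Nb_{N,r}\ge0,\qquad |b_{n,r}|\ge1,\qquad \|p_r(u)-p_r(1-u)\|\to0.$$
Take $h$ and $\Phi$ from Lemma 6. Since $|h(u)|\le Cu(1-u)$,
$$\sum_N|b_{N,r}||\Phi(N)|=\int_0^1p_rh\le C\|p_r\|.$$
Thus $\|p_r\|$ is bounded away from zero. We may rescale so that $\|p_r\|=1$, keeping the signs and the convergence.

Now $|b_{N,r}|\le C/|\Phi(N)|=e^{o(N)}$, uniformly in $r$. A subsequence therefore converges locally uniformly in the unit disc to $p(u)=\sum_{N\ge2}b_Nu^{N-1}$. This limit has $s_Nb_N\ge0$ and $p(u)=p(1-u)$ on $(0,1)$. The contributions of $[0,\frac12]$ and $[\frac12,1]$ to $\|p_r\|$ both tend to $\frac12$, so $p\ne0$. This contradicts Lemma 8 and proves the claim.

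By the Hahn–Banach theorem, for each $n$ there is a function $d_n$ with $|d_n|\le u(1-u)$ and $s_N\int d_nK_N\ge0$ for all $N$, with strict inequality at $N=n$. Put $d=\sum_{n\ge2}2^{-n}d_n$, and apply Lemma 2 to $\tau=\frac12(u(1-u)+\varepsilon d)$. As $\int u(1-u)K_N=0$, we obtain
$$\mathrm{MVRS}_N=\frac\varepsilon4\int_0^1d(u)K_N(u)\,du.$$
This has sign $s_N$ for every $N$, and $\varepsilon>0$ can be arbitrarily small. □

**Proof of Proposition 2**

After rescaling $W$, this is the case $\varepsilon=1$ of the following lemma. The lemma does not require a density.

LEMMA 3. *Let $k\ge1$. Suppose that $|W|\le B$, $\sigma\ge1$, and all odd moments of $W$ of order below $2k+1$ vanish. Suppose that $W$ has law $(1-\varepsilon)\nu_0+\varepsilon\nu$, where $\nu_0,\nu$ are probability measures, $\nu_0$ is symmetric about zero and $0<\varepsilon\le1$. Then, with $C$ depending only on $k$ and $B$,*
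$$\left|\mathbb E[\bar W\sigma(S)]-\binom{1/2}{k}\frac{\mu_{2k+1}}{\sigma^{2k-1}N^k}\right|\le\frac{C\varepsilon}{N^{k+1}}.$$

*Proof* Let $\bar V$ be the sample mean of $V=W^2-\sigma^2$, and put $Z=\bar V-\bar W^2$. Then
$$\sigma(S)=\sqrt{\sigma^2+Z}=\sum_{b=0}^{2k+2}\binom{1/2}{b}\sigma^{1-2b}Z^b+r(Z),\qquad |r(Z)|\le C|Z|^{2k+3}.$$
Samples drawn entirely from $\nu_0$ contribute nothing to $\mathbb E[\bar Wr(Z)]$, by symmetry. Conditionally on any value of $W_1$, each $L^p$ norm of $\bar W$ and $Z$ with $p<\infty$ is $O(N^{-1/2})$. A union bound over the points that might be drawn from $\nu$ gives $|\mathbb E[\bar Wr(Z)]|\le N\varepsilon\cdot CN^{-k-2}$.

What remains is a linear combination of moments $\mathbb E[\bar W^{2a+1}\bar V^l]$. Expand each as a sum over partitions of products of joint cumulants. A block with $i$ copies of $\bar W$ and $j$ copies of $\bar V$ contributes $\kappa_{ij}N^{1-i-j}$, where $\kappa_{ij}$ is the corresponding cumulant of $(W,V)$. Singleton blocks contribute zero, and every other block contributes $O(1/N)$.

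Every partition has a block with $i$ odd. Write its cumulant as a polynomial in the moments of $W$. Each monomial contains an odd moment of order at most $i+2j$. So $\kappa_{ij}=O(\varepsilon)$, and $\kappa_{ij}=0$ unless $i+2j\ge2k+1$. That inequality forces $i+j-1\ge k$, with equality only for $(i,j)=(1,k)$. Moreover $\kappa_{1k}=\mu_{2k+1}$.

All contributions are therefore $O(\varepsilon N^{-k-1})$, except that of the one-block partition of $\mathbb E[\bar W\bar V^k]$. This gives the stated main term. □

**Proof of Proposition 3**

Symmetric prices give the empty set, and Proposition 2 gives necessity in all other cases. Replacing $W$ by $-W$ reverses every marginal value. It therefore suffices to attain each cofinite $A$ with no marginal value equal to zero.

We perturb the uniform distribution on $\{-1,1\}$. Consider a sample consisting of a number $x$ and $N-1$ independent random signs with average $t$. Its mean is $w=(x+(N-1)t)/N$. Its variance is $1+Z$, where $Z=(x^2-1)/N-w^2$, or equivalently
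$$1+Z=\frac{N-1}{N^2}\big((x-t)^2+N(1-t^2)\big).\tag{7}$$
Define odd functions of real $x$ by
$$\lambda_N(x)=N^2\,\mathbb E\big[w(\sqrt{1+Z}-1)\big],\qquad\lambda_\infty(x)=\tfrac12x^3-2x.$$

We need an estimate that also holds for complex $x$ in a fixed disc $|x|\le\rho$. For large $N$ and $|t|\le\frac12$ we have $|Z|\le\frac12$ throughout the disc. Use the principal square root in those terms, and either root in the others. Then, uniformly on the disc,
$$\lambda_N(x)=\lambda_\infty(x)+O(N^{-1/2}).\tag{8}$$
Indeed, the terms with $|t|>\frac12$ are bounded and have exponentially small total probability. In the others, $\sqrt{1+Z}-1=Z/2+O(|Z|^2)$. Finally $\mathbb E[|w||Z|^2]=O(N^{-5/2})$, and
$$N^2\mathbb E[wZ]=x(x^2-1)-\frac{x^3+3(N-1)x}{N}.$$

LEMMA 4. *If $\sum_{2\le N\le\infty}|c_N|<\infty$ and $\sum_{2\le N\le\infty}c_N\lambda_N(x)=bx$ on $[2,3]$, then every $c_N$ is zero.*

*Proof* When $t=\pm1$, the square root of (7) is a polynomial on $[2,3]$. When $|t|<1$, it has branch points $t\pm\mathrm i\sqrt{N(1-t^2)}$. Each such point determines $t$ and $N$.

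If the less frequent sign occurs $l$ times, then
$$N(1-t^2)=\frac{4Nl(N-1-l)}{(N-1)^2}\ge2l.$$
So the branch points accumulate only at the points $\pm1\pm2\mathrm i\sqrt l$. Their closure $\mathcal B$ is countable, its complement is connected, and every branch point is isolated in $\mathcal B$.

Continue all the square roots from $x=5/2$ along a path avoiding $\mathcal B$, and choose a disc containing the path in its interior. For large $N$ the roots with $|t|\le\frac12$ remain principal. By (8) the series converges uniformly near the path, so the identity persists.

Fix $3\le N<\infty$ and a possible value of $t$ with $|t|<1$. Approach one of its branch points and go once around a small circle about it. This reverses that one root and changes no other. Subtracting the two identities gives $c_N=0$.

Only $\lambda_2(x)=x^2-2x-1$ and $\lambda_\infty$ remain. Comparing degrees gives $c_\infty=c_2=0$. □

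We return to the proposition. Put $s_\infty=1$. By (8), $s_N\lambda_N\to\lambda_\infty$ in $C[2,3]$. The mixtures $\sum p_Ns_N\lambda_N$, with $p$ a probability vector on $\{2,3,\dots,\infty\}$, thus form a compact convex set. By Lemma 4 this set misses the line spanned by the function $x$. Separation gives a signed measure $\eta$ on $[2,3]$ with
$$\int x\,d\eta=0,\qquad s_N\int\lambda_N\,d\eta>0\quad(2\le N\le\infty).$$
Reflect the negative part of $\eta$ onto $[-3,-2]$, add it to the positive part, and normalize. The resulting probability measure $\nu$ satisfies the same relations, since the integrands are odd. In particular $\int x^3d\nu>0$.

Let $W$ be a random sign with probability $1-\varepsilon$, and have law $\nu$ otherwise. Then $\mu_3=\varepsilon\int x^3d\nu$ and $1\le\sigma\le3$. Lemma 3 with $k=1$ gives $N^*$, independent of $\varepsilon$, such that $\mathbb E[\bar W\sigma(S)]>0$ for $N\ge N^*$. Increase $N^*$ beyond the last switch. For each $N<N^*$,
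$$\mathbb E[\bar W\sigma(S)]=\mathbb E[\bar W(\sigma(S)-1)]=\frac\varepsilon N\int\lambda_N\,d\nu+O(\varepsilon^2).$$
So we can fix $\varepsilon>0$ for which all the signs are correct.

Finally add independent noise, uniform on $[-\gamma,\gamma]$, to obtain a density. This leaves $\mu_3$ unchanged, so Lemma 3 gives positivity beyond a threshold that is independent of $\gamma\le1$. The finitely many other signs persist for small $\gamma$ by continuity. Adding a constant makes the prices positive. □

**Proof of Proposition 4**

By Lemma 1,
$$N\,\mathrm{MVRS}_N=\sigma^2-\int NQ(z)(1-F(z))^{N-1}dz.$$
Here $Q(z)=-\mathbb E[W\mathbf 1\{W\le z\}]$ vanishes outside a bounded interval and satisfies $|Q|\le CF$. The function $NF(1-F)^{N-1}$ is at most 1 and tends to zero pointwise. So the integral tends to zero, and the improvement set is cofinite.

Conversely, let $A$ be cofinite with $J$ switches, and put
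$$R(N)=\frac{(N-1)\prod_{j=1}^J(N-N_j+\frac12)}{N(N+1)\cdots(N+J+1)}.$$
Then $R(N)$ has sign $s_N$ for $N\ge2$, and $NR(N)\to1$. Partial fractions give a polynomial $\psi$ with $R(N)=\int_0^1(1-u)^{N-1}\psi(u)du$ for $N\ge1$. In particular $\int\psi=R(1)=0$.

Fix $\varepsilon>0$ such that $\tau_0=1-\varepsilon\psi\ge\frac12$. Apply Lemma 2 to $\tau=\tau_0\min\{1,u(1-u)/\gamma\}$. This gives
$$\mathrm{MVRS}_N=\varepsilon R(N)+\int_0^1(\tau_0-\tau)\Big((1-u)^{N-1}-\frac1N\Big)du.$$
The integral lies in $[-e_\gamma/N,e_\gamma]$, where $e_\gamma=\int(\tau_0-\tau)\to0$ as $\gamma\to0$. On $A$ the numbers $NR(N)$ are bounded below by a positive constant, and the complement of $A$ is finite. So all the signs are correct for small $\gamma$. □

**Proof of Proposition 5**

Take $\tau$ as in Lemma 2 with $\int\tau=1$, and put $\Psi(u)=\int_0^u(1-\tau)$. Let $U_m$ be the $m$th smallest of $N-1$ independent uniform variables, with $U_0=0$. Summing (2) gives
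$$\sum_{i\le m}\mathbb E[\bar W(\bar W-W_{(i)})]=\int_0^1\Psi'(u)\Pr(U_m>u)\,du=\mathbb E[\Psi(U_m)].$$
By (6), with $N/3=m+\theta$,
$$\tfrac N3\mathrm{MVRS}_N=J_N(\Psi):=(1-\theta)\mathbb E[\Psi(U_m)]+\theta\,\mathbb E[\Psi(U_{m+1})].$$

Let $\Psi_1=u(1-u)^2(1-3u)$. The moments of the beta distribution give
$$\mathbb E[\Psi_1(U_m)]=\frac{m(N-m)(N-m+1)(N-3m)}{N(N+1)(N+2)(N+3)}.$$
Substitution shows that $J_N(\Psi_1)=0$ for $N\equiv0,1\pmod3$, while
$$J_N(\Psi_1)=-\frac4{9N(N+2)(N+3)}\qquad\text{for }N\equiv2\pmod3.$$

Let $\Psi_2=u^2(1-u)^2(u-\frac13)^6$. Both $\sqrt N(U_m-\frac13)$ and $\sqrt N(U_{m+1}-\frac13)$ converge, with all moments, to a nondegenerate normal law. Hence $J_N((u-\frac13)^6)=O(N^{-3})$, and $N^3J_N(\Psi_2)$ lies between two positive constants for $N\ge2$. So for small $\varepsilon>0$, the numbers $N^3J_N(\Psi_1+\varepsilon\Psi_2)$ have the required signs and are bounded away from zero.

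The corresponding function is $\tau_0=u(10-21u+12u^2)-\varepsilon\Psi_2'$, which is comparable with $u$ on $[0,1]$ for small $\varepsilon$. On $[1-\gamma,1]$, with $\gamma\le\frac13$, replace it by the multiple of $1-u$ that has the same integral. The result satisfies the hypothesis of Lemma 2. This alters $\Psi$ only on $[1-\gamma,1]$, and by at most $C\gamma(u-\frac13)^6$. It therefore alters $N^3J_N$ by at most $C\gamma$, uniformly in $N$. A small $\gamma$ preserves every sign. □

**Proof of Proposition 6**

Apply Lemma 1 with $Y=\|\nabla g(\xi)\|$ and $i=N$. Then $\mathrm{MVRS}_N=\int Q(z)F(z)^{N-1}dz$, and Lemma 5 gives (4).

Conversely, assume (4) and take $h$ from Lemma 6. Let $g(\xi)=e^\xi-\xi$, let $U$ be uniform on $(0,1)$, and put $Y=\frac12+\frac U{10}$. The points $\xi_\pm=\log(1\pm Y)$ lie in $(-1,1)$ and satisfy
$$|g'(\xi_\pm)|=Y,\qquad g(\xi_+)<1.14,\qquad g(\xi_-)>1.18.$$
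Fix $\varepsilon>0$ with $|\varepsilon h'|\le0.02$. Given $U$, choose $\xi$ from $\{\xi_+,\xi_-\}$ so that $\mathbb E[g(\xi)\mid U]=1.16-\varepsilon h'(U)$.

Assumption 1 holds. Since $h(0)=h(1)=0$, we have $\bar g=1.16$ and $Q(\frac12+\frac u{10})=\varepsilon h(u)$. Thus $\mathrm{MVRS}_N=\varepsilon\Phi(N)/10$, which has sign $s_N$. □

## Appendix 2: Sign changes of moments and power series

Lemmas 5 and 6 adapt the standard complex-analytic proof of the Müntz–Szász theorem.

LEMMA 5. *For a finite signed measure $\nu$ on $[0,1]$, the set $\{N\ge2:\int u^{N-1}d\nu>0\}$ satisfies (4).*

*Proof* The function $\zeta\mapsto\int_{(0,1]}u^{\zeta-1}d\nu$ is bounded and analytic for $\operatorname{Re}\zeta>1$. If there is a switch, it is not identically zero. Each interval $[N_j-1,N_j]$ contains a zero, and each zero lies in at most two of these intervals. The Blaschke condition on the zeros gives (4). □

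LEMMA 6. *If $A$ satisfies (4), there is a Lipschitz function $h$ on $[0,1]$ with $h(0)=h(1)=0$ whose moments $\Phi(N)=\int_0^1u^{N-1}h(u)du$ satisfy $s_N\Phi(N)>0$ for $N\ge2$ and $|\Phi(N)|=e^{-o(N)}$.*

*Proof* Put $y_j=N_j-\frac12$ and
$$\Phi(\zeta)=\frac{s_2}{(\zeta+2)^3}\prod_j\frac{y_j-\zeta}{y_j+\zeta+2}.$$
By (4) the product converges for $\operatorname{Re}\zeta\ge-1$, where its modulus is at most 1. Clearly $s_N\Phi(N)>0$. Define
$$H(t)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\zeta=-1}e^{\zeta t}\Phi(\zeta)\,d\zeta.$$
This function is real and satisfies $|H(t)|+|H'(t)|\le Ce^{-t}$. Closing the contour to the right shows that $H(0)=0$ and $\int_0^\infty e^{-Nt}H(t)dt=\Phi(N)$. So $h(u)=H(-\log u)$ is Lipschitz, vanishes at both ends and has the required moments.

It remains to show that $\sum_j\log\frac{y_j+N+2}{|y_j-N|}=o(N)$. The terms with $y_j>2N$ sum to at most $(4N+4)\sum_{y_j>2N}1/y_j=o(N)$. By (4), the number $n$ of other terms is $o(N)$. Among these, the $k$th closest $y_j$ to $N$ is at distance at least $k/4$. Their sum is therefore at most
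$$\sum_{k\le n}\log\frac{16N}{k}\le n\log\frac{16eN}{n}=o(N).\qquad\square$$

The next two lemmas compare the Taylor expansions of a function at $0$ and at $\frac12$. The idea is related to Rényi's (1956) theorem that a transcendental entire function cannot have very sparse expansions at two points. Sign changes are counted after deleting zeros.

LEMMA 7. *Let $p(u)=\sum a_ku^k$ have real coefficients, converge for $|u|<1$, and satisfy $p(u)=p(1-u)$ on $(0,1)$. Suppose $a_n\ne0$. Let $v_n$ be the number of sign changes in $a_0,\dots,a_n$, and let $Z_n$ count the zeros of $p^{(n)}$ in $(0,\frac12)$ with multiplicity. Then $v_n\ge\lfloor n/2\rfloor-Z_n$.*

*Proof* We use the Budan–Fourier argument. Let $V_n(x)$ count the sign changes in $p(x),p'(x),\dots,p^{(n)}(x)$. If a derivative $p^{(k)}\not\equiv0$ vanishes at $y$, then $p^{(k)}p^{(k+1)}$ is negative just left of $y$ and positive just right of it. Hence
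$$V_l(y+)=V_l(y)\le V_l(y-)\qquad\text{whenever }p^{(l)}(y)\ne0.$$
In particular $V_n(0+)=v_n$. If $y$ is a zero of $p^{(n)}$ of multiplicity $r\ge0$, then
$$V_n(y+)\le V_{n+r}(y+)\le V_{n+r}(y-)\le V_n(y-)+r.$$
It follows that $V_n(\frac12-)\le v_n+Z_n$. By symmetry every odd derivative vanishes at $\frac12$, so each odd $k<n$ contributes a sign change to $V_n(\frac12-)$. There are $\lfloor n/2\rfloor$ such $k$. □

We also use Fabry's theorem, in the following form (Eremenko 2007, Theorem A with $\Delta=0$). *If a real power series has radius of convergence $\rho\in(0,\infty)$ and its first $n$ coefficients have $o(n)$ sign changes, then $\rho$ is a singular point.*

LEMMA 8. *Let $A$ satisfy (4) and (5). Suppose that $p(u)=\sum_{k\ge1}a_ku^k$ converges for $|u|<1$, that $s_{k+1}a_k\ge0$ for all $k$, and that $p(u)=p(1-u)$ on $(0,1)$. Then $p=0$.*

*Proof* Suppose $p\ne0$. The sign condition and (4) give
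$$v_n\le\#\{j:N_j\le n+1\}=o(n).\tag{9}$$
If the radius of convergence $\rho\ge1$ were finite, then $p(1-u)$ would continue $p$ analytically to a neighbourhood of $\rho$, because $|1-\rho|<\rho$. This contradicts Fabry's theorem, so $p$ is entire.

Suppose that $p$ is not a polynomial. Since $|a_k|8^k\to0$, there are infinitely many $n$ with $a_n\ne0$ and $|a_k|8^k\le|a_n|8^n$ for all $k\ge n$. For such $n$ and $|u|\le1$,
$$\left|\frac{p^{(n)}(u)}{p^{(n)}(0)}\right|\le\sum_{k\ge0}\binom{n+k}n8^{-k}=\Big(\frac87\Big)^{n+1}.$$
Jensen's formula gives $Z_n\le(n+1)\log_2(8/7)<(n+1)/5$. Lemma 7 then gives $v_n\ge\lfloor n/2\rfloor-(n+1)/5$, contradicting (9).

So $p$ is a polynomial. It is symmetric about $\frac12$ and vanishes at 0, so its degree is $2l$ for some $l\ge1$. Lemma 7 gives $v_{2l}\ge l$. But (5) and (9) give $v_{2l}\le l-1$, which is a contradiction. □
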